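# A SHARP TOLERANCE THRESHOLD FOR THE CONVERGENCE OF THE $L_2$-PENALTY METHOD ON ANALYTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_2$-penalty method applies a descent method to $f+\|c\|^2/(2\mu)$ until the gradient has norm at most $\epsilon$, reduces $\mu$, and continues from the point reached. We determine how small $\epsilon$ may be if the iterates are to converge when solutions need not be isolated. Let $f$ and $c$ be real analytic, let $\mu$ decrease geometrically, let $\epsilon=\kappa\mu^q$, and let the inner steps satisfy a uniform sufficient descent condition.

If $0<q\le1$, every bounded run whose accumulation points have a constraint Jacobian of full rank converges to a stationary point. For every $q>1$ there is a polynomial problem with one linear constraint on which the outer iterates approach two global minimizers alternately. This occurs for small initial $\mu$, from an open set of starting points, and for every such inner method whose steps are local in a sense that includes the usual backtracking. Thus solving the subproblems more accurately can destroy convergence.

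If the rank condition is replaced by $\|\nabla c\,c\|\ge\gamma\|c\|^{2-1/k}$ with an integer $k\ge2$, the threshold moves to $q=1/(2k-1)$; this endpoint is left open. The same construction makes the logarithmic barrier method and the method of multipliers cycle when their subproblems are solved accurately.

## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ are real analytic. The $L_2$-penalty method [6] works with

$$p_\mu(x)=f(x)+\frac1{2\mu}\|c(x)\|^2$$

for a sequence $\mu_i\downarrow0$. In stage $i$, a descent method starts from the previous point and runs until $\|\nabla p_{\mu_i}\|\le\epsilon_i$. If $\epsilon_i\to0$, every accumulation point of the outer iterates at which $\nabla c$ has full rank is stationary [13, Theorem 17.2]. We ask whether the iterates themselves converge.

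The classical results on this question assume isolated solutions. Gould [8] uses a tolerance proportional to $\mu_i$ under second order sufficiency. Coleman and Yuan [3] use the tolerance $\mu_i^{1/2}$ for the reduced gradient. They prove convergence of their quasi-Newton penalty method when the Jacobian has full rank, the iterates are bounded, the matrices and their inverses are bounded, and all stationary points are isolated. They also identify a basic difficulty: the parameter never settles, and every reduction raises the merit function.

Isolatedness fails in problems with continuous symmetries or redundant variables. For a single analytic function it is not needed, since Absil, Mahony and Andrews [1] show that bounded descent sequences converge. Their argument rests on the Łojasiewicz inequality, which has also been applied to penalty and Lagrangian methods whose parameter is eventually fixed [2], [5]. Recently Xu, Li and Pong [15] proved convergence of the iterates of a quadratic penalty method whose weight in iteration $j$ grows like $j^r$, with $2/3<r<1$. These results do not cover the classical method, in which $\mu$ is cut by a constant factor or more after each approximate minimization.

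For analytic data, a bounded inner iteration converges if it is continued forever. A bounded subanalytic curve of minimizers $x(\mu)$ also converges as $\mu\to0$. One might therefore expect the method to converge, especially when the subproblems are solved accurately. We show instead that the tolerance needs a *lower* bound, and we find its exponent. For bounded runs with geometric $\mu_i$, tolerances $\epsilon_i=\kappa\mu_i^q$, and steps satisfying the descent condition (2.2) below, the results are as follows.

| Constraints near the accumulation points | Every run converges | Cycling occurs on a polynomial problem |
|---|---|---|
| $\nabla c$ has full rank | $0<q\le1$ | $q>1$ |
| $\Vert\nabla c\,c\Vert\ge\gamma\Vert c\Vert^{2-1/k}$, $k=2,3,\dots$ | $0<q<1/(2k-1)$ | $q>1/(2k-1)$ |

The case $q=1$ in the first row is delicate. A reduction of $\mu$ raises $p_\mu$ by an amount of order $\mu$. With gradients of order $\mu$, this would pay for a move of order one in every stage. We show that the increase is used up over a very short distance. The remaining motion is controlled by an inequality of Łojasiewicz type for the singular family $(p_\mu-f_*)/\mu$, where $f_*$ is the limiting value.

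The failure for $q>1$ does not depend on a badly chosen inner method. In our example $p_\mu$ has exactly two global minimizers, and each converges as $\mu\to0$. Every reduction of $\mu$ places the current point in a narrow valley that leads to the other one.

Section 2 defines the class of methods. Section 3 proves convergence, and section 4 constructs the examples. Section 5 treats rank-deficient constraints and two related methods. Section 6 discusses the scope of the results.

## 2. Algorithm

Write $A(x)=\nabla c(x)\in\Re^{n\times m}$. To include Gauss-Newton steps, we allow the gradient to be measured in the scaled norm

$$\theta_\mu(x)=\Big[\nabla p_\mu(x)^T\big(I+\mu^{-1}A(x)A(x)^T\big)^{-1}\nabla p_\mu(x)\Big]^{1/2}\le\|\nabla p_\mu(x)\|. \tag{2.1}$$

Let $\chi_\mu$ denote either $\|\nabla p_\mu\|$ or $\theta_\mu$, with the same choice throughout a run. A step from $x$ to $x_+$ must satisfy

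$$p_\mu(x)-p_\mu(x_+)\ge\sigma\,\chi_\mu(x)\,\|x_+-x\|, \tag{2.2}$$

where $\sigma>0$ is fixed. For $\chi_\mu=\|\nabla p_\mu\|$ this is the descent condition of [1]. The step may come from a straight or a curved search.

> Choose $\sigma>0$, sequences $\mu_i\downarrow0$ and $\epsilon_i>0$, and a point $x_0^*$.
>
> **for** $i=1,2,\dots$
>
> $\quad$ Set $l:=0$ and $x_i^{(0)}:=x_{i-1}^*$;
>
> $\quad$ **while** $\chi_{\mu_i}(x_i^{(l)})>\epsilon_i$
>
> $\qquad$ Take a step from $x_i^{(l)}$ to $x_i^{(l+1)}$ satisfying (2.2) with $\mu=\mu_i$;
>
> $\qquad$ $l:=l+1$;
>
> $\quad$ **end**;
>
> $\quad$ Set $x_i^*:=x_i^{(l)}$;
>
> **end**
>
> Figure 2.1: *Algorithm 2.1*

A *run* is an execution in which every inner loop terminates. Its *iterates* are all the points $x_i^{(l)}$, and its *length* is the sum of the lengths of all its steps. A run of finite length converges.

We call a step *local* if at least one of the following holds:

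- (L1) $x$ and $x_+$ are joined by a continuous path on which $p_\mu\le p_\mu(x)$.
- (L2) $\|x_+-x\|\le\sigma^{-1}\|\nabla p_\mu(x)\|$.

Locality is used only in the negative results.

To see that these conditions cover standard methods, let $B$ be symmetric with $K_B^{-1}I\preceq B\preceq K_BI$. The matrix $B$ may change at every step. Put $H=B$ if $\chi_\mu=\|\nabla p_\mu\|$, and $H=B+AA^T/\mu$ if $\chi_\mu=\theta_\mu$. The direction $h=-H^{-1}\nabla p_\mu$ satisfies

$$-\nabla p_\mu^Th=(\nabla p_\mu^TH^{-1}\nabla p_\mu)^{1/2}(h^THh)^{1/2}\ge\chi_\mu\|h\|/K_B .$$

Hence Armijo backtracking from the unit step gives (2.2) and (L2), with $\sigma$ independent of $\mu$. Such an inner loop terminates whenever its iterates stay bounded.

Where $A$ has full column rank, define

$$\lambda(x)=-(A^TA)^{-1}A^T\nabla f,\qquad g=\nabla f+A\lambda,\qquad d=c-\mu\lambda,\qquad \Lambda=\tfrac12\|\lambda\|^2,$$

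and let $L(x,\lambda)=f(x)+\lambda^Tc(x)$. Since $\nabla p_\mu=g+Ad/\mu$ and $A^Tg=0$, we have

$$\theta_\mu^2=\|g\|^2+\mu^{-1}d^TA^TA(\mu I+A^TA)^{-1}d. \tag{2.3}$$

Expanding $\|d\|^2$ gives

$$p_\mu(x)=L(x,\lambda(x))-\mu\Lambda(x)+\frac{\|d\|^2}{2\mu}. \tag{2.4}$$

By (2.3), the test $\theta_\mu=O(\mu^{1/2})$ amounts to $\|g\|=O(\mu^{1/2})$ and $\|c\|=O(\mu)$. Up to constants, these are the two stopping criteria of [3].

The following form of Łojasiewicz's length estimate will be used three times.

LEMMA 2.1. *Let $0<\beta<1$ and $\gamma>0$. Suppose that $e_0\ge\dots\ge e_{l-1}>0$, that $e_l\ge0$, and that $e_j-e_{j+1}\ge\gamma e_j^\beta\ell_j$ with $\ell_j\ge0$ for $j<l$. Then*

$$\sum_{j<l}\ell_j\le\frac{e_0^{1-\beta}-e_l^{1-\beta}}{\gamma(1-\beta)}.$$

*Proof.* By concavity, $e_j^{1-\beta}-e_{j+1}^{1-\beta}\ge(1-\beta)e_j^{-\beta}(e_j-e_{j+1})$. Sum over $j$. ∎

Below, $K$ denotes a positive constant that is independent of the stage and may change from line to line. We write $u\asymp w$ if $u\le Kw$ and $w\le Ku$.

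## 3. Global Convergence

In this section we prove convergence for tolerances as small as $\mu_i^{1+o(1)}$. Lemmas 3.1 and 3.2 locate the values of the penalty function. Lemma 3.3 shows that the first part of each stage is short. Lemma 3.4 supplies the inequality for the rest of the stage, and Theorem 3.1 combines the two estimates.

ASSUMPTION 3.1.

1. *The functions $f$ and $c$ are real analytic, and the iterates of the run are bounded.*
2. *The matrix $A(x)$ has full column rank at every accumulation point of the iterates.*
3. *There are constants $0<\rho<1<\tau<2$ and $\kappa>0$ such that, for all large $i$,*

$$\mu_i^\tau\le\mu_{i+1}\le\rho\mu_i,\qquad \epsilon_i\le\kappa\mu_i^{1/2}. \tag{3.1}$$

Condition (3.1) allows geometric reduction as well as the superlinear reduction of [3], where $\tau=6/5$.

After discarding finitely many stages, we may assume that $\mu_i<1$ and that the iterates lie in a finite union $D$ of closed balls on which $A$ has full rank. Then $\lambda$ and $\Lambda$ are bounded and Lipschitz on $D$, and (2.3) gives

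$$\|g\|+\mu^{-1/2}\|d\|\le K\theta_\mu\qquad(x\in D,\ 0<\mu<1). \tag{3.2}$$

We abbreviate $p_{\mu_i},\theta_{\mu_i},\chi_{\mu_i}$ to $p_i,\theta_i,\chi_i$. The first lemma follows the argument of [3, Lemma 3.4].

LEMMA 3.1. *Suppose Assumption 3.1 holds. Then*

$$0\le p_{i+1}(x_i^*)-p_i(x_i^*)\le K\mu_i^{2-\tau}, \tag{3.3}$$

*and the values $p_i(x_i^{(l)})$ converge to a number $f_*$ as $i\to\infty$, uniformly in $l$.*

*Proof.* At $x_i^*$ we have $\theta_i\le\kappa\mu_i^{1/2}$. By (3.2), $\|c\|\le\|d\|+\mu_i\|\lambda\|\le K\mu_i$ there. This and (3.1) give (3.3).

List the values $p_i(x_i^{(l)})$ in the order in which they are computed. They are bounded below, and their only increases are the summable ones in (3.3). Hence they converge. ∎

LEMMA 3.2. *Suppose Assumption 3.1 holds. There is $b\in(1,2]$ such that, for large $i$, every iterate $x$ of stage $i$ satisfies*

$$|p_i(x)-f_*+\mu_i\Lambda(x)|\le K(\theta_i(x)+\mu_i)^b. \tag{3.4}$$

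*Proof.* The Łojasiewicz gradient inequality [11] states that an analytic function $\psi$ satisfies $|\psi-\psi(w_0)|\le K\|\nabla\psi\|^b$ near any point $w_0$, for some $b\in(1,2]$. Apply it to $L$ at those points of the compact set $\{(x,\lambda(x)):x\in D\}$ where $L=f_*$. A finite cover yields $b\in(1,2]$ and $s_0>0$ such that, on $D$,

$$|L(x,\lambda(x))-f_*|\le K(\|g\|+\|c\|)^b\quad\text{whenever}\quad|L(x,\lambda(x))-f_*|\le s_0 .$$

By (2.4), (3.2) and Lemma 3.1, the last condition holds if $i$ is large and $\theta_i(x)$ is below a fixed small constant. In that case (3.4) follows from (2.4), because $\|g\|+\|c\|\le K(\theta_i+\mu_i)$ and $\|d\|^2/\mu_i\le K\theta_i^2$. For larger $\theta_i(x)$, inequality (3.4) holds because its left side is bounded. ∎

Fix $a$ with $1/b<a<1$, and put $\hat\epsilon_i=\max\{\epsilon_i,\mu_i^a\}$. Let $x_i'$ be the first iterate of stage $i$ with $\chi_i\le\hat\epsilon_i$. We call the steps from $x_i^{(0)}$ to $x_i'$ *coarse*, and the remaining steps of the stage *fine*.

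LEMMA 3.3. *Suppose Assumption 3.1 holds. There is $\delta_1>0$ such that the coarse steps of stage $i$ have total length at most $K\mu_i^{\delta_1}$.*

*Proof.* Let $i$ be large, and put $e=p_i-f_*$. At every iterate of the stage, $|e|\le1$ by Lemma 3.1, and $|e|\le K(\chi_i^b+\mu_i)$ by (3.4). Since $1/a<b$ and $\mu_i\le\hat\epsilon_i^{1/a}$, there is a constant $K'$ with

$$|e|\le K'\max\{\chi_i,\hat\epsilon_i\}^{1/a}.$$

Put $\eta_i=K'\hat\epsilon_i^{1/a}$. Then $|e|\le\eta_i$ at $x_i'$ and at $x_i^*$. Also $\eta_i\le K\mu_i^{1/2}$, since $1/2<a<1$.

At the start of a coarse step we have $\chi_i>\hat\epsilon_i$, and therefore $0<e+2\eta_i\le3K'\chi_i^{1/a}$. By (2.2), Lemma 2.1 applies to the numbers $e+2\eta_i$ with $\beta=a$. Using (3.3), the coarse length is at most

$$K\big(e(x_i^{(0)})+2\eta_i\big)^{1-a}\le K\big(\eta_{i-1}+\mu_{i-1}^{2-\tau}+\eta_i\big)^{1-a}.$$

The result follows from $\mu_{i-1}\le\mu_i^{1/\tau}$. ∎

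For the fine steps we use some facts from tame geometry. A set or function is *definable* if it can be described by a first order formula involving polynomials, real powers, and analytic functions restricted to compact boxes. In particular, minima, suprema and pointwise limits of definable families are definable. This structure is o-minimal and polynomially bounded [12], and it has the following properties [14].

- (F1) One can choose a point from each nonempty member of a definable family of sets, definably in the parameter.
- (F2) The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ and monotone. In a definable family, the number of pieces is uniformly bounded.
- (F3) As $s\downarrow0$, a definable function of $s$ is either eventually zero or asymptotic to $\gamma s^\alpha$ for some $\gamma\ne0$ and some real $\alpha$.

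The next proof uses the curve of smallest gradients on level sets, an idea due to Kurdyka [10] and to D'Acunto and Kurdyka [4]. The bound it gives is unaffected by division by $\mu$, and so it survives the limit $\mu\to0$.

LEMMA 3.4. *Let $f$ and $c$ be analytic, let $G_*$ be a real number, and put*

$$G(x,\mu)=\frac{p_\mu(x)-f_*}{\mu}-G_*.$$

*There are $\beta\in(0,1)$, $\delta_2>0$ and $s_1>0$ such that, for $x\in D$ and $0<\mu<1$,*

$$\mu^{\delta_2}\le G(x,\mu)\le s_1\quad\Longrightarrow\quad\theta_\mu(x)\ge\mu\,G(x,\mu)^\beta. \tag{3.5}$$

*Proof.* For $s,\mu\in(0,1)$ define

$$\psi(s,\mu)=\min\Big(\{1\}\cup\{\theta_\mu(x)/\mu:\ x\in D,\ G(x,\mu)=s\}\Big).$$

Where $\psi<1$, use (F1) to choose a minimizing point $y(s,\mu)$, and put $Y=(y,\ c(y)/\sqrt\mu)$. The map $Y$ is bounded, because

$$\frac{\|c(y)\|^2}{2\mu}=f_*+\mu(G_*+s)-f(y).$$

By (F2), the integral of $\|\partial_sY\|$ over $\{s:\psi(s,\mu)<1\}$ is therefore bounded independently of $\mu$.

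Differentiate the identity $G(y(s,\mu),\mu)=s$ with respect to $s$. The Cauchy-Schwarz inequality gives

$$\mu=\nabla p_\mu^T\partial_sy\le\theta_\mu(y)\big[\partial_sy^T(I+AA^T/\mu)\,\partial_sy\big]^{1/2}=\mu\,\psi(s,\mu)\,\|\partial_sY\|.$$

It follows that $\int_0^1ds/\psi(s,\mu)\le K$ for all $\mu$.

The limit $\psi_0(s)=\lim_{\mu\downarrow0}\psi(s,\mu)$ exists by (F2), and it is definable. By Fatou's lemma, $1/\psi_0$ is integrable on $(0,1)$. Hence (F3) gives $\psi_0(s)\sim\gamma s^\alpha$ with $\gamma>0$ and $0\le\alpha<1$.

Fix $\beta\in(\alpha,1)$. For small $s$ we have $\psi_0(s)>s^\beta$, so the definable function

$$\bar\mu(s)=\sup\{t\in(0,1):\ \psi(s,\mu)\ge s^\beta\text{ for all }0<\mu<t\}$$

is positive. By (F3) there are $\delta_2,s_1>0$ such that $\bar\mu(s)>s^{1/\delta_2}$ for $0<s\le s_1$. If $\mu^{\delta_2}\le s\le s_1$, then $\mu<\bar\mu(s)$, and so $\psi(s,\mu)\ge s^\beta$. This proves (3.5). ∎

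THEOREM 3.1. *Suppose Assumption 3.1 holds and*

$$\limsup_{i\to\infty}\frac{\log\epsilon_i}{\log\mu_i}\le1. \tag{3.6}$$

*Then, for either choice of $\chi_\mu$, the run has finite length. Its iterates converge to a point $x_*$ with $c(x_*)=0$ and $\nabla f(x_*)+A(x_*)\lambda(x_*)=0$.*

*Proof.* The coarse steps have finite total length by Lemma 3.3. Call stage $i$ *tight* if $\epsilon_i<\mu_i^a$. Only tight stages contain fine steps, so we may assume that there are infinitely many of them.

For a tight stage $i$, let $G_i'$ and $G_i^*$ be the values of $(p_i-f_*)/\mu_i$ at $x_i'$ and $x_i^*$. At both points $\theta_i\le\mu_i^a$, so (3.4) gives

$$G_i'=-\Lambda(x_i')+O(\mu_i^{ab-1}),\qquad G_i^*=-\Lambda(x_i^*)+O(\mu_i^{ab-1}).$$

Let $j$ be the next tight stage after $i$. All steps from $x_i^*$ to $x_j'$ are coarse, so $\|x_j'-x_i^*\|\le K\mu_i^{\delta_1}$. Since $\Lambda$ is Lipschitz,

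$$|G_j'-G_i^*|\le K\mu_i^{\delta_3},\qquad\delta_3=\min\{\delta_1,\ ab-1\}>0. \tag{3.7}$$

We also have $G_i^*\le G_i'$. Thus the bounded sequence $\dots,G_i',G_i^*,G_j',G_j^*,\dots$ has summable increases. It converges to some $G_*$, and $G_i^*\ge G_*-K\mu_i^{\delta_3}$.

Apply Lemma 3.4 with this $G_*$. Choose $0<\delta<\min\{\delta_2,\delta_3\}$, and now put $\eta_i=\mu_i^\delta$. For large tight $i$, every iterate from $x_i'$ to $x_i^*$ satisfies $-\eta_i\le G\le s_1$, where $G=G(x,\mu_i)$.

Consider the starting point of a fine step. The stopping test fails there, so (3.6) gives, for large $i$,

$$\chi_i/\mu_i>\epsilon_i/\mu_i\ge\eta_i^\beta .$$

If $G\ge\eta_i$, then (3.5) also gives $\chi_i/\mu_i\ge G^\beta$. In both cases

$$\chi_i/\mu_i\ge3^{-\beta}(G+2\eta_i)^\beta .$$

Divide (2.2) by $\mu_i$ and apply Lemma 2.1. The fine steps of stage $i$ have total length at most

$$\frac{3^\beta}{\sigma(1-\beta)}\Big[(G_i'-G_*+2\eta_i)^{1-\beta}-(G_i^*-G_*+2\eta_i)^{1-\beta}\Big].$$

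Sum this over the tight stages. By (3.7) and the inequality $|u^{1-\beta}-w^{1-\beta}|\le|u-w|^{1-\beta}$, the second term for stage $i$ and the first term for stage $j$ differ by at most $(3\eta_i)^{1-\beta}$ for large $i$. These errors are summable, so the run has finite length.

Finally, (3.2) shows that $g(x_i^*)\to0$ and $c(x_i^*)\to0$. ∎

## 4. Failure of Convergence

In this section we show that the exponent in (3.6) cannot be increased. Lemma 4.1 describes a function with two interlaced valleys. Lemma 4.2 shows that one stage of local descent moves the iterate from one valley floor to the other. Lemma 4.3 verifies the hypotheses of Lemma 4.2 for a class of penalty and barrier functions, and Theorem 4.1 follows by induction.

The variables are $x=(\xi,z,y,v)\in\Re^5$, where $v\in\Re^2$ is regarded as a complex number. Define

$$\Gamma(s)=(1-2s)+4s(1-s)\sqrt{-1},\qquad W(v,s)=|v^2-\Gamma(s)^2|^2+s^2/8.$$

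Thus $\Gamma(0)=1$, $\Gamma(1)=-1$ and $W(\pm1,1)=1/8$.

LEMMA 4.1. *The set $T=\{W\le1/2\}$ is contained in $\{|s|\le2\}$. It is the union of two disjoint compact sets $T_+$ and $T_-$. The only critical point of $W$ in $T_\pm$ is $(\pm1,0)$, while $(\pm1,1)\in T_\mp$.*

*Proof.* Compactness of $T$ and the bound on $s$ are clear. With $u=1-2s$ we have $|\Gamma|^2=u^2+(1-u^2)^2\ge3/4$.

If $\mathrm{Re}(v\bar\Gamma)=0$, then $v^2=-t^2\Gamma^2$ for some real $t$, and so $W\ge|\Gamma|^4\ge9/16$. Hence $\mathrm{Re}(v\bar\Gamma)$ does not vanish on $T$. Let $T_\pm$ be the part of $T$ on which it has the sign $\pm$. Then $(\pm1,0)\in T_\pm$ and $(\pm1,1)\in T_\mp$.

Since $v\ne0$ on $T$, the equation $\nabla_vW=0$ forces $v^2=\Gamma^2$. At such a point $\partial_sW=s/4$, so a critical point has $s=0$ and $v=\pm1$. ∎

Fix $\eta_0>0$ such that $W\le1/4$ within distance $2\eta_0$ of $(\pm1,1)$. Each of these two balls is connected, and so it lies in $T_\mp$.

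Given an even integer $N\ge2$ and a number $\omega\in(1,5/4]$, put

$$M=N+8,\qquad S(y,z)=\frac{y^3/z-1}{\omega-1},\qquad V(z,y,v)=z^M\,W(v,S(y,z)). \tag{4.1}$$

Since $W$ has degree 8 in $s$, the function $V$ is a nonnegative polynomial. It vanishes at $z=0$ and is homogeneous of degree $M$ in $(z,y^3)$. Note that $|S|\le2$ implies $1/2\le y^3/z\le3/2$.

The construction works as follows. If $z$ is divided by $\omega$ while $y$ and $v$ stay fixed, then $S$ passes from 0 to 1, and the point changes valleys. To prevent this, $y$ would have to move a distance of order $z^{1/3}$ while $z$ adjusts. Condition (2.2) will allow a distance of order $z^{1/2}$ at most.

LEMMA 4.2. *Fix $N$, $\omega$, $\sigma$ and constants $K_0,K_1\ge1$. Let $r>0$, let $F(\xi,z)\ge0$ be a $C^1$ function on an open set, and put $E=F+V$ and $\zeta=|z|+r$. Let $\chi\ge0$ be a function such that, wherever $F\le K_0r^{N-1}$,*

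$$\begin{aligned}
&a)\ \ (z-r)^2\zeta^{N-2}\le K_1F, &\qquad&b)\ \ F\zeta^{N-2}\le K_1(\chi+|\partial_zV|)^2,\\
&c)\ \ \|\nabla F\|^2\le K_1F/r^{N-1}, &&d)\ \ \|\nabla_{(y,v)}V\|\le\chi .
\end{aligned}\tag{4.2}$$

*Consider finitely many consecutive local steps satisfying (2.2), with $E$ and $\chi$ in place of $p_\mu$ and $\chi_\mu$. Suppose that at the first point*

$$E\le K_0r^{N-1},\qquad\|(v,S(y,r))-(\pm1,1)\|\le\eta_0. \tag{4.3}$$

*If $r$ is small, then $y$ and $v$ are bounded by absolute constants at all the iterates. If also $\chi\le r^{M+1}$ at the last point, then at that point*

$$F\le r^M,\qquad z/r=1+o(1),\qquad y^3/r=1+o(1),\qquad v=\mp1+o(1). \tag{4.4}$$

*The required smallness of $r$, and the terms $o(1)$ as $r\to0$, depend only on the fixed constants.*

*Proof.* Every iterate satisfies $F\le E\le K_0r^{N-1}$, so (4.2) applies to it. By (4.2 a), $|z-r|^N\le K_0K_1r^{N-1}$. Hence $\zeta=o(1)$.

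*First phase.* Consider an iterate with $F\ge r^M/16$ and $(v,S(y,r))\in T$. There $|y|^3\le2r$ and $v$ is bounded, so homogeneity gives

$$V\le K\zeta^M,\qquad\|\nabla V\|\le K\zeta^{M-1}. \tag{4.5}$$

We also have $\zeta^M\le KF$. If $|z|\le2r$, this follows from $F\ge r^M/16$. Otherwise $|z-r|\ge\zeta/3$, and it follows from (4.2 a). Consequently

$$E\le KF,\qquad|\partial_zV|^2\le K\zeta^{2M-2}\le K\zeta^8\,F\zeta^{N-2}.$$

Since $\zeta=o(1)$, the term $\partial_zV$ in (4.2 b) can be absorbed into the left side. We obtain

$$r^{N-2}E\le K\chi^2. \tag{4.6}$$

Apply Lemma 2.1 with $\beta=1/2$ to any initial string of steps that start at such iterates. Its total length is at most

$$Kr^{-(N-2)/2}\,(K_0r^{N-1})^{1/2}=O(r^{1/2}).$$

This is $o(r^{1/3})$, so $(v,S(y,r))$ changes by $o(1)$ and remains in $T$. By induction, the length bound holds up to and including the first iterate with $F<r^M/16$.

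Before that iterate, (4.6) gives $\chi\ge r^{M-5}/K>r^{M+1}$. Thus there is nothing more to prove if no such iterate occurs.

*Second phase.* By (4.2 a), $F\le r^M$ implies $z=r(1+O(r^4))$. At the first iterate with $F<r^M/16$, the pair $(v,S(y,z))$ therefore lies within $2\eta_0$ of $(\pm1,1)$. It belongs to $T_\mp$, and

$$E\le\big(\tfrac1{16}+\tfrac14+o(1)\big)r^M\le r^M/3 .$$

All later iterates lie in $\Omega=\{E\le r^M/3\}$. On $\Omega$ we have $z/r=1+o(1)$ and $W\le1/3+o(1)$. Hence $x\mapsto(v,S(y,z))$ maps $\Omega$ continuously into $T$. In particular, $y$ and $v$ are bounded on $\Omega$.

A step of type (L1) follows a path in $\Omega$, so it cannot pass between $T_+$ and $T_-$. For a step of type (L2), note that (4.2 c) and (4.5) give $\|\nabla E\|=O(r^{9/2})$ on $\Omega$. The step then has length $o(r^{1/3})$, and $z/r=1+o(1)$ at both of its ends. It changes $(v,S(y,z))$ by $o(1)$, which is less than the distance between $T_+$ and $T_-$. Therefore all later iterates are mapped into $T_\mp$.

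Suppose now that $\chi\le r^{M+1}$ at the last point. By (4.2 d),

$$z^M\|\nabla_vW\|\le r^{M+1},\qquad z^M|\partial_sW|\,\frac{3y^2}{(\omega-1)z}\le r^{M+1}.$$

Here $y^2/z\ge1/(2y)\ge1$, so $\|\nabla W\|=O(r)$. Lemma 4.1 and compactness give $(v,S(y,z))=(\mp1,0)+o(1)$. This proves (4.4). ∎

The functions $F$ that we need come from a function $\Phi(t,z)$ with the following properties.

ASSUMPTION 4.1. *The function $\Phi$ is analytic on $J\times\Re$, where $J=\Re$ or $J=(0,\infty)$, and it is strictly convex in $t$. It tends to infinity as $t$ approaches either end of $J$, uniformly for $z$ near zero. Moreover, $\Phi\ge-K(1+z^2)$ and*

$$\partial_t\Phi(1,0)=0,\qquad\partial_t^2\Phi(1,0)>0,\qquad\partial_z\Phi(1,0)=-1 .$$

LEMMA 4.3. *Suppose Assumption 4.1 holds. Let $N\ge4$ be even and let $K_0\ge1$. For small $\nu>0$, the function $\nu\Phi(\xi/\nu,z)+z^N/N$ has a unique global minimizer, whose $z$-coordinate satisfies $r\sim\nu^{1/(N-1)}$. Let $F$ be this function minus its minimum value, and let $E=F+V$.*

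*On $\{F\le K_0r^{N-1}\}$, the ratio $\xi/\nu$ stays in a fixed compact subset of $J$. On $\{F\le r^M\}$ it is $1+o(1)$. Finally, suppose that on the former set*

$$\chi^2\ge\gamma\nu(\partial_\xi E)^2+\|\nabla_{(z,y,v)}E\|^2 \tag{4.7}$$

*for a constant $\gamma>0$. Then (4.2) holds with $K_1$ independent of $\nu$.*

*Proof.* Put $\phi(z)=\inf_t\Phi(t,z)$ and $U(z)=z^N/N+\nu\phi(z)$. For $z$ near zero, the infimum is attained at an analytic function $t(z)$ with $t(0)=1$, and $\phi'(0)=-1$.

We have $U(0)=O(\nu)$. By the lower bound on $\Phi$, any inequality $U(z)\le K\nu$ forces $z=O(\nu^{1/N})$. Thus only small $z$ need be considered. For such $z$,

$$U'(z)=-\phi'(z)\,[h(z)-\nu],\qquad h(z)=-\frac{z^{N-1}}{\phi'(z)},\qquad h'(z)=(N-1)z^{N-2}(1+O(z)).$$

Since $N$ is even, $h$ is increasing. Hence $U$ has a unique global minimizer $r$, given by $h(r)=\nu$. Also $|U'(z)|\asymp|z^{N-1}-r^{N-1}|$. Factoring and then integrating, we get

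$$|U'(z)|\asymp|z-r|\,\zeta^{N-2},\qquad U(z)-U(r)\asymp(z-r)^2\zeta^{N-2}. \tag{4.8}$$

With $t=\xi/\nu$, we can write $F$ as a sum of two nonnegative terms:

$$F=\nu[\Phi(t,z)-\phi(z)]+[U(z)-U(r)].$$

If $F\le K_0r^{N-1}$, then $z$ is small and $\Phi-\phi$ is bounded. So $t$ lies in a compact subset of $J$.

Put $u=t-t(z)$. On this compact set, strict convexity and $\partial_t^2\Phi(1,0)>0$ give

$$\Phi-\phi\asymp u^2,\qquad|\partial_\xi F|=|\partial_t\Phi|\asymp|u|,\qquad\partial_zF=U'(z)+O(\nu|u|). \tag{4.9}$$

The last relation uses $\phi'(z)=\partial_z\Phi(t(z),z)$. In particular, $F\le r^M$ implies $t=1+o(1)$.

Conditions (4.2 a) and (4.2 c) follow from (4.8), (4.9) and $\nu\asymp r^{N-1}$. Condition (4.2 d) follows from (4.7). By (4.7) and (4.9),

$$\sqrt\nu\,|u|\le K\chi,\qquad|U'(z)|\le K\chi+|\partial_zV|.$$

Since $F\zeta^{N-2}\le K(\nu u^2+U'(z)^2)$, this proves (4.2 b). ∎

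THEOREM 4.1. *Let $k\ge1$ be an integer, let $0<\rho<1$, and let $q>1/(2k-1)$. Choose an even $N\ge4$ so large that*

$$(N-1)(2k-1)q>N+9,\qquad\omega:=\rho^{-1/((2k-1)(N-1))}\le5/4 .$$

*With $V$ given by (4.1), consider the polynomial problem*

$$\text{minimize }\ z^N/N-\xi(1+z)+V(z,y,v)\qquad\text{subject to }\ \xi^k=0. \tag{4.10}$$

*Let $\sigma,\kappa>0$, let $\mu_i=\mu_0\rho^i$ with $\mu_0$ sufficiently small, and let $0<\epsilon_i\le\kappa\mu_i^q$. Then there is a nonempty open set of starting points from which every run of Algorithm 2.1 with local steps, for either choice of $\chi_\mu$, is bounded and satisfies*

$$x_{2j}^*\to(0,0,0,1),\qquad x_{2j+1}^*\to(0,0,0,-1). \tag{4.11}$$

*Both limits are global minimizers of (4.10).*

*Proof.* The objective is nonnegative on the feasible set and vanishes at both limits. This proves the last statement.

Put

$$\nu=(\mu/k)^{1/(2k-1)},\qquad\Phi(t,z)=t^{2k}/(2k)-t(1+z).$$

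Then Assumption 4.1 holds, and $p_\mu=\nu\Phi(\xi/\nu,z)+z^N/N+V$. Let $\nu_i$, $r_i$ and $E_i$ be the objects of Lemma 4.3 for $\mu=\mu_i$. The function $E_i$ differs from $p_{\mu_i}$ by a constant. We have

$$\nu_{i-1}/\nu_i=\omega^{N-1},\qquad r_{i-1}/r_i=\omega+o(1),$$

where $o(1)$ refers to $\mu_i\to0$. The choice of $N$ gives $\epsilon_i\le r_i^{M+1}$ when $\mu_0$ is small.

Set $K_0=\Phi(\omega^{N-1},0)-\Phi(1,0)+1$. The only entry of $AA^T/\mu$ that can be nonzero is the first diagonal one, which equals $k(\xi/\nu)^{2k-2}/\nu$. On $\{F\le K_0r^{N-1}\}$ it is at most $K/\nu$. Hence (4.7) holds for $\theta_\mu$, and therefore also for $\|\nabla p_\mu\|$. By Lemma 4.3, condition (4.2) holds in every stage with the same $K_1$.

Say that a point is in *position $(i,\pm)$ to within $\eta$* if each of $\xi/\nu_i$, $z/r_i$, $y^3/r_i$ and $\pm v$ is at distance less than $\eta$ from 1. Take a point in position $(i-1,\pm)$. As $\eta$ and $\mu_i$ tend to zero, we have at this point

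$$E_i/r_i^{N-1}\to K_0-1,\qquad(v,S(y,r_i))\to(\pm1,1).$$

We can therefore fix $\eta>0$ so that, for small $\mu_0$, every such point satisfies (4.3) in stage $i$.

By Lemmas 4.2 and 4.3, stage $i$ then ends in position $(i,\mp)$ to within $o(1)$. For small $\mu_0$ this error is below $\eta$, so the argument can be repeated.

Start from the open set of points in position $(0,+)$ to within $\eta$. Induction gives (4.11). Lemma 4.2 bounds $y$ and $v$ at all inner iterates, and the inequality $F\le K_0r_i^{N-1}$ bounds $\xi$ and $z$. ∎

For $k=1$ the constraint in (4.10) is linear, and the runs satisfy Assumption 3.1. Only hypothesis (3.6) of Theorem 3.1 fails.

The bounds on the inner iterates do not use the stopping test. Thus the backtracking methods of section 2 terminate in every stage, and all of them cycle. The polynomial does not depend on $\sigma$, on $\kappa$, or on the inner method.

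## 5. Rank-Deficient Constraints and Related Methods

We now replace the rank condition by

$$\|A(x)c(x)\|\ge\gamma\|c(x)\|^{2-1/k},\qquad\gamma>0,\quad k\ge1. \tag{5.1}$$

Full rank gives (5.1) locally with $k=1$. For any analytic $c$, the Łojasiewicz inequality for $\|c\|^2$ gives (5.1) near each feasible point, for some $k$. The constraint $\xi^k=0$ satisfies (5.1), so Theorem 4.1 shows that convergence can fail for $q>1/(2k-1)$. The next theorem gives the matching positive result.

THEOREM 5.1. *Let $f$ and $c$ be analytic. Consider a bounded run with $\chi_\mu=\|\nabla p_\mu\|$, $\mu_i=\mu_0\rho^i$ and $\epsilon_i=\kappa\mu_i^q$. Suppose that (5.1) holds in a neighborhood of the set of accumulation points, and that $0<q<1/(2k-1)$. Then the run has finite length and converges to a feasible point. This point is stationary if $A$ has full column rank there.*

*Proof.* Put $q_k=1/(2k-1)$. Let $D$ be a finite union of closed balls on which (5.1) holds and which contains all late iterates. Define

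$$X_\mu=\{x\in D:\ \|\nabla p_\mu(x)\|\le\kappa\mu^q\}.$$

On $X_\mu$ we have $\|Ac\|\le K\mu$, and so

$$\|c\|^2/\mu\le K\mu^{q_k}. \tag{5.2}$$

Thus $0\le p_{i+1}(x_i^*)-p_i(x_i^*)\le K\mu_i^{q_k}$. As in Lemma 3.1, $p_i(x_i^*)$ converges to some $f_*$.

Let $w(\mu)\in p_\mu(X_\mu)$ be any definable function of small $\mu>0$. By (F1), $w(\mu)=p_\mu(x(\mu))$ for a definable curve $x(\mu)\in X_\mu$. This curve is bounded, so its speed is integrable by (F2). By (F3), $\|x'(\mu)\|\le K\mu^{\delta-1}$ for some $\delta\in(0,q_k-q]$. Using (5.2), we obtain

$$w'(\mu)=\nabla p_\mu^Tx'(\mu)-\frac{\|c\|^2}{2\mu^2}=O(\mu^{q+\delta-1}). \tag{5.3}$$

For small $\mu$, the compact set $p_\mu(X_\mu)$ consists of a fixed number of closed intervals, possibly points, with definable endpoints. By (5.3), each endpoint lies within $O(\mu^{q+\delta})$ of its limit, for a common $\delta>0$.

The two endpoints of an interval have the same limit. Otherwise, for a suitable constant $w_0$, the function $w(\mu)=w_0+\mu^q$ would lie in that interval for small $\mu$, contrary to (5.3).

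Hence $p_\mu(X_\mu)$ lies within $O(\mu^{q+\delta})$ of a fixed finite set. It follows that $p_i(x_i^*)=f_*+O(\mu_i^{q+\delta})$. By (2.2), stage $i$ has length at most

$$\frac{p_i(x_{i-1}^*)-p_i(x_i^*)}{\sigma\epsilon_i}\le K\mu_i^\delta ,$$

which is summable.

The limit is feasible by (5.2). If $A$ has full rank there, then $\|g(x_i^*)\|\le\epsilon_i$ for large $i$ by (2.3), which gives stationarity. ∎

The first row of the table in section 1 now follows from Theorem 5.1 with $k=1$ for $q<1$, Theorem 3.1 for $q=1$, and Theorem 4.1 for $q>1$. The second row follows from Theorems 5.1 and 4.1.

Lemma 4.2 also applies to two other classical methods. In the next theorem, each stage takes local steps that satisfy (2.2) for the function being minimized, and $\chi$ is the Euclidean norm of its gradient.

THEOREM 5.2.

*(a) Let $0<\rho<1$ and $q>1$. There is a polynomial $f$ on $\Re^5$ with the following property. Apply the logarithmic barrier method [6] to the constraint $\xi\ge0$, with $\mu_i=\mu_0\rho^i$ and $\epsilon_i\le\kappa\mu_i^q$. If $\mu_0$ is sufficiently small, then every run from some nonempty open set of starting points is bounded and satisfies (4.11).*

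*(b) Let $\mu>0$. There is a polynomial $f$ on $\Re^5$ with the following property. Apply the method of multipliers [9] to the constraint $\xi=0$: stage $i$ minimizes $f+\lambda_i\xi+\xi^2/(2\mu)$ to a tolerance $\epsilon_i\le|\lambda_i|^{12}$, and then $\lambda_{i+1}=\lambda_i+\xi_i^*/\mu$. If $\lambda_1<0$ is sufficiently close to zero, then every run from some nonempty open set of starting points is bounded and satisfies (4.11), while $\lambda_i$ converges linearly to the exact multiplier $0$.*

*Proof.* (a) Take $N$ and $\omega$ as in Theorem 4.1 with $k=1$, and let

$$f=z^N/N+\xi(1-z+z^2)+V .$$

Up to a constant, $f-\mu\log\xi$ equals $\mu\Phi(\xi/\mu,z)+z^N/N+V$, where

$$\Phi(t,z)=t(1-z+z^2)-\log t .$$

Assumption 4.1 holds with $J=(0,\infty)$, and (4.7) holds for the Euclidean norm. The induction in Theorem 4.1 therefore applies with $\nu=\mu$.

(b) Take $N=2$ and $\omega=5/4$, so that $M=10$, and let

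$$f=\tfrac12(z-\xi)^2+2\xi^2/\mu+V .$$

Put $r_i=-\mu\lambda_i/5$. Up to a constant, the function minimized in stage $i$ is $F+V$, where

$$F=\tfrac12(z-\xi)^2+\frac5{2\mu}(\xi-r_i)^2 .$$

Here $F\asymp\|\nabla F\|^2\asymp(\xi-r_i)^2+(z-r_i)^2$, which gives (4.2). Also $\epsilon_i\le r_i^{11}$ for small $r_i$.

Suppose the stage starts with $|\xi|,|z|<2r_i$ and with the second condition in (4.3). Then $E=O(r_i^2)$, so (4.3) holds with $K_0=1$. By Lemma 4.2, the stage ends with (4.4). In particular $\xi_i^*=r_i+O(r_i^5)$, and so

$$r_{i+1}=r_i-\xi_i^*/5=\tfrac45r_i+O(r_i^5).$$

Thus $r_i/r_{i+1}=\omega+o(1)$, and the starting conditions hold in stage $i+1$ with the opposite sign. Induction completes the proof. ∎

## 6. Discussion and Concluding Remarks

In the classical theory, a tighter inner tolerance only costs work. Our results show that it also affects whether the iterates have a limit. For analytic problems with a Jacobian of full rank, the choice $\epsilon=\kappa\mu$ used in [8] is the tightest power of $\mu$ that guarantees convergence of bounded runs.

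Compared with [3, Theorem 3.1], our convergence theorem replaces isolatedness by analyticity and the lower bound (3.6). It concerns Algorithm 2.1, which does not literally contain the method of [3]. That method may take a tangential step when its reduced gradient test already holds. For quasi-Newton steps we obtain (2.2) from bounds on the matrices and their inverses, an assumption that [3] also makes.

Gilbert, Gonzaga and Karas [7] give smooth, nonanalytic problems whose central paths fail to converge. The failure in Theorem 4.1 has a different cause. The data are polynomial and both paths of global minimizers converge, but local descent from a warm start switches between them at every stage. The examples are necessarily degenerate, and they describe behavior in exact arithmetic. They say nothing about how often cycling occurs in practice.

Three questions remain open here. We have not decided the endpoint $q=1/(2k-1)$ for $k\ge2$. Our penalty counterexamples use geometric reduction of $\mu$, whereas Theorem 3.1 also allows superlinear reduction. For the barrier and multiplier methods we have proved only the negative result, without a matching convergence theorem.
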